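# A short proof of the global convergence theorem for the spectral residual algorithm SRAND2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papini, Porcelli and Sgattoni proved that, when their algorithm SRAND2 is applied to a continuously differentiable system $F(x)=0$, the residual $F$ is orthogonal to the gradient of $\frac12\|F\|^2$ at every limit point of the iterates. We give a short, self-contained proof of this theorem. Following an idea of Fliege and Svaiter, we hold a rejected trial steplength fixed while passing to the limit, so that $F$ is differentiated at one point only and the Mean Value Theorem is not needed. The proof requires only that $F$ be continuous on $\mathbb R^n$ and differentiable at the limit point under consideration.

**Keywords** Nonlinear equations · Spectral residual methods · Derivative-free linesearch · Global convergence

## 1 Introduction

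This note concerns the derivative-free algorithm SRAND2, introduced by Papini, Porcelli and Sgattoni [10] for the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$. Our aim is to simplify the proof of their main result [10, Theorem 3]. It states that, if $F$ is continuously differentiable, each limit point $x^*$ of the iterates either solves (1) or satisfies

$$\langle \nabla f(x^*),F(x^*)\rangle=\langle J(x^*)^TF(x^*),F(x^*)\rangle=0, \tag{2}$$

where $f=\frac12\|F\|^2$ and $J$ is the Jacobian of $F$.

Spectral residual methods go back to [5,6]. They search along a scalar multiple of the residual, and the choice of the scalar is studied in [8]. SRAND2 modifies the method of [9], and its linesearch is of the approximate norm descent type due to Li and Fukushima [7].

The proof in [10] follows the scheme used for the DF-SANE method in [5], which also appears in [2, Lemma 3.2]. At each iteration one takes the *last* rejected steplength, applies the Mean Value Theorem along both search directions, and passes to the limit using the continuity of $J$. Quantitative results for related methods are obtained in [4] under the stronger assumption that $J$ is Lipschitz continuous.

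In that scheme the base point and the steplength vary together, so derivatives must be controlled near $x^*$. We observe that this is avoidable. If $F(x^*)\ne0$, each *fixed* trial steplength is eventually rejected, and the continuity of $F$ alone transfers the resulting inequality to $x^*$. It then remains to differentiate one function of one variable at zero. This order of limits is not our invention: Fliege and Svaiter [3] used it for the Armijo rule in multicriteria steepest descent; see also the proof of [1, Theorem 10]. There the search direction and the acceptance test involve gradients, whose continuity is still used. In SRAND2 neither does. We thus obtain the full theorem of [10] with no auxiliary convergence results, assuming only that $F$ is continuous on $\mathbb R^n$ and differentiable at $x^*$.

Section 2 recalls the algorithm. Section 3 contains the proof and compares it with the earlier one. An example in Sect. 4 shows that the two arguments differ in substance, and Sect. 5 closes with a comment on bound constraints.

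**Notations**

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and abbreviate $F_k=F(x_k)$ and $F_*=F(x^*)$.

## 2 The SRAND2 algorithm

The parameters of the method are $\alpha,\sigma\in(0,1)$, two bounds $0<\beta_{\min}<\beta_{\max}$, and numbers $\eta_k>0$ with

$$\sum_{k=0}^\infty\eta_k\le\eta<\infty. \tag{3}$$

At iteration $k$, a trial point $z$ with steplength $\lambda$ is subjected to the tests

$$\|F(z)\|\le\bigl(1-\alpha(1+\lambda^2)\bigr)\|F_k\|, \tag{4}$$

$$\|F(z)\|\le(1+\eta_k-\alpha\lambda^2)\|F_k\|. \tag{5}$$

We restate [10, Algorithm 2.1] below. As in [10], the rule for selecting the spectral coefficient $\beta_k$ is arbitrary.

> **Algorithm 2.1: SRAND2**
>
> Start from $x_0\in\mathbb R^n$. For $k=0,1,2,\dots$:
>
> 1. Terminate if $F_k=0$.
> 2. Select $\beta_k$ with $\beta_{\min}\le|\beta_k|\le\beta_{\max}$.
> 3. For $\lambda=1,\sigma,\sigma^2,\dots$, form $z_\pm=x_k\pm\lambda\beta_kF_k$ and check, in this order, (4) at $z_-$, (4) at $z_+$, (5) at $z_-$, (5) at $z_+$. Leave the loop at the first success.
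> 4. Let $x_{k+1}$ be the successful point and $\lambda_k$ its steplength.

For continuous $F$, Step 3 terminates: as $\lambda\to0$, the two sides of (5) tend to $\|F_k\|$ and $(1+\eta_k)\|F_k\|$, and the second limit is larger. A finite run ends at a solution of (1), so we consider infinite runs only.

Two facts can be read directly from Step 3. Since (4) implies (5), the accepted point satisfies

$$\|F_{k+1}\|\le(1+\eta_k-\alpha\lambda_k^2)\|F_k\|. \tag{6}$$

Every steplength $\sigma^m>\lambda_k$, with $m\ge 0$ an integer, has failed (5) in both directions. Dropping $\eta_k>0$, we get

$$\|F(x_k+t\beta_kF_k)\|>(1-\alpha t^2)\|F_k\|\qquad\text{if } t=\pm\sigma^m \text{ and } |t|>\lambda_k. \tag{7}$$

## 3 Global convergence analysis

For continuously differentiable $F$, the following statement is [10, Theorem 3].

**Theorem 1** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $x^*$ be a limit point of a sequence $\{x_k\}$ generated by SRAND2. If $F$ is differentiable at $x^*$, then either $F(x^*)=0$ or (2) holds.*

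**Proof** Suppose $F_*\neq0$. From (6), (3) and $1+s\le e^s$,

$$\|F_k\|\le\|F_0\|\exp\Bigl(\eta-\alpha\sum_{j<k}\lambda_j^2\Bigr). \tag{8}$$

Along a subsequence the left-hand side tends to $\|F_*\|>0$. Hence $\sum_j\lambda_j^2<\infty$, and so $\lambda_k\to0$.

Since $\beta_{\min}\le|\beta_k|\le\beta_{\max}$, there is a subsequence along which $x_k\to x^*$ and $\beta_k\to\beta_*\ne0$. Put $\varphi(t)=\|F(x^*+t\beta_*F_*)\|$. For each fixed $t=\pm\sigma^m$, inequality (7) holds for all large $k$, because $\lambda_k\to0$. Passing to the limit along the subsequence, by continuity of $F$, gives

$$\varphi(t)-\varphi(0)\ge-\alpha t^2\|F_*\|,\qquad t=\pm\sigma^m,\quad m=0,1,2,\dots \tag{9}$$

As $F_*\ne0$, the chain rule shows that $\varphi$ is differentiable at $0$, with

$$\varphi'(0)=\frac{\beta_*}{\|F_*\|}\,\langle J(x^*)^TF_*,F_*\rangle .$$

Divide (9) by $t$ and let $m\to\infty$. The positive values of $t$ give $\varphi'(0)\ge0$ and the negative ones give $\varphi'(0)\le0$. Since $\beta_*\neq0$, (2) follows. □

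The sufficient condition for $x^*$ to be a solution given in [10, Corollary 1] follows under the same weaker hypotheses.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $v^TJ(x^*)v\ne0$ for every $v\neq0$, as happens when $J(x^*)$ is positive or negative definite. Then $F(x^*)=0$.*

**Proof** Otherwise $v=F_*$ would contradict (2). □

**Remark 1** The proof in [10] starts from a preliminary theorem giving the boundedness of $\|F_k\|$ and the limit $\lambda_k^2\|F_k\|\to0$, for whose proof the reader is referred to [9]. It then distinguishes two cases according to $\liminf\lambda_k$. Here both stages are replaced by (8), which is the usual product estimate for approximate norm descent [7,9] with the negative term retained. The further distinction on the sign of $\beta_k$ disappears once a limit $\beta_*$ is extracted, as is also done in [2].

The main saving comes from fixing $t$. In [10] one bounds $F$ uniformly at the last rejected trial points, converts the rejection inequalities into inequalities for $f$, applies the Mean Value Theorem twice, and takes limits of gradients along two sequences of intermediate points. Above, all of this is replaced by the passage from (7) to (9) and the definition of $\varphi'(0)$.

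## 4 An illustration

The argument based on the last rejected steplength uses only that (5) fails in both directions for one sequence of steplengths tending to zero, at points tending to $x^*$. We show that this information does not imply (2) under the hypotheses of Theorem 1. Thus that argument needs additional regularity, however it is abridged. The example plays no role in the proof above.

Let $n=1$ and

$$F(x)=1+x+2x^2\sin(1/x)\quad(x\ne0),\qquad F(0)=1.$$

This standard function is differentiable everywhere and $F'(0)=1$, so (2) fails at $x^*=0$. For $k\ge1$ put $a_k=1/(2k\pi)$ and $b_k=1/((2k-1)\pi)$. Then $F>0$ on $[a_k,b_k]$, $F'(a_k)=-1$ and $F'(b_k)=3$. Hence the minimum of $F$ on this interval is attained at an interior point $y_k$.

Choose a power $\mu_k\le\sigma^k$ of $\sigma$ so small that both points $y_k\pm\mu_kF(y_k)$ lie in $[a_k,b_k]$. With $\beta_k=1$ and the summable tolerances $\eta_k=\alpha\mu_k^2/2$, we have

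$$|F(y_k\pm\mu_k\beta_kF(y_k))|\ge|F(y_k)|>(1+\eta_k-\alpha\mu_k^2)|F(y_k)|.$$

So (5) fails in both directions, with $\mu_k\to0$ and $y_k\to0$, although (2) is false at $0$. The points $y_k$ are not iterates of the algorithm: Theorem 1, which uses the rejection of all the earlier trial steplengths, shows that no SRAND2 sequence for this $F$ has $0$ as a limit point.

## 5 Conclusions and outlook

The convergence theorem of [10] follows from two observations. If a limit point does not solve (1), the accepted steplengths tend to zero. Each fixed trial steplength is then eventually rejected, and the resulting inequality passes to the limit point. Apart from the continuity of $F$, only its differentiability at that point is used.

The argument also gives information on the projected variant outlined in [10, Sect. 5]. Let $P$ be the projection onto a box $\Omega=\{x: l\le x\le u\}$, take $x_0\in\Omega$, and replace $z_\pm$ by $P(z_\pm)$ in Algorithm 2.1. Keep the assumptions of Theorem 1 and suppose $F_*\neq0$. Since $P$ is continuous, the derivation of (9) is unchanged, now with $\varphi(t)=\|F(P(x^*+t\beta_*F_*))\|$.

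For $v\in\mathbb R^n$, let $v_\Omega$ be obtained from $v$ by setting $v_i$ to zero whenever $x_i^*=l_i$ and $v_i<0$, or $x_i^*=u_i$ and $v_i>0$. Then $P(x^*+sv)=x^*+sv_\Omega$ for small $s>0$. Dividing (9) by $|t|$ and letting $m\to\infty$ therefore yields

$$\langle\nabla f(x^*),(F_*)_\Omega\rangle\ge0,\qquad\langle\nabla f(x^*),(-F_*)_\Omega\rangle\ge0 .$$

These inequalities reduce to (2) in the interior of $\Omega$ and remain valid on its boundary. We do not address here the question, raised in [10], of convergence to solutions of (1) on the boundary.
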